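# Sharp thresholds for the wisdom of biased crowds in an endogenous DeGroot model

Claude

*Autonomous unpublished manuscript*

## Abstract

In Eger's endogenous DeGroot model, agents discuss a sequence of topics and shift trust toward those whose initial beliefs were within a tolerance $\eta$ of the truth. We study when such a crowd is wise, assuming independent errors and agents who initially trust only themselves. If trust is adjusted after every topic, then, under mild conditions, a large crowd errs by an explicit average of the individual biases.

Our main result concerns crowds that adjust only after a collective failure. We consider finitely many groups with light-tailed errors of full support. Each group is either symmetric about the truth or biased upward by at least $\eta$, with a dominant upper tail. Apart from boundary cases, the sign of one explicit function decides whether a large crowd eventually comes within $\eta$ of the truth. This can happen under biased majorities far larger than continual adjustment tolerates, but it then takes exponentially many topics. For crowds of fixed size whose experts have errors bounded strictly inside the tolerance, we also find the critical trust increment when the other agents have regularly varying tails.

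## 1 Introduction

Averaging many opinions removes their noise but leaves their common bias in place. A crowd that receives feedback may hope to do better, since it can learn whom to listen to. Whether a simple rule of thumb suffices for this is not obvious: a biased person is sometimes right by luck, and in a large crowd many biased people are lucky on every occasion.

Eger (2013) [8] formalized this question. Agents average their beliefs on one topic after another. After each topic the truth is revealed, and everyone raises the weight of those who were within $\eta$ of it. The increment is $\delta T$, where $T$ depends on how many agents were right at the end of the discussion. If $T(\cdot)>0$, agents keep adjusting. If $T(n)=0$, they leave the network alone whenever all $n$ of them ended up right.

The central finding of [8] is that, for $T(\cdot)>0$, wisdom fails once the biased agents are sufficiently numerous (Proposition 6.7 and Corollary 6.3 there). For $T(n)=0$, Proposition 6.6 of [8] asserts that wisdom is restored if the experts are never far from the truth and $\delta$ is sufficiently large. We replace these sufficient conditions by thresholds. Throughout, agents are judged on their initial beliefs, errors are independent, and the initial network is the identity.

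- **Continual adjustment.** For arbitrary individual distributions with bounded second moments, we bound the distance between the crowd's error and an explicit weighted bias, uniformly from the second topic on (Theorem 5.1). This gives a rigorous form of the failure result of [8].

- **Adjustment after failures, large crowds.** This is our main result (Theorem 5.2). Here even the experts have unbounded errors. For light-tailed groups that are symmetric or biased upward (Assumptions 5.1 and 5.2), an explicit function $\Psi$ separates wisdom from failure, up to boundary cases. Outside degenerate cases we also obtain the exact exponential rate of the learning time. In one Gaussian example, continual adjustment tolerates about 6.4 biased agents per expert, while adjustment after failures tolerates more than 290.

- **Adjustment after failures, fixed crowds.** Let the experts' errors be bounded by some $\epsilon<\eta$. If the other agents' errors have all moments, then every $\delta>0$ makes the frequency of failures vanish, even with a single expert. For regularly varying tails we compute the critical value of $\delta$ (Theorem 5.3).

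Section 2 reviews related work, and Sections 3 and 4 give the model and notation. Section 5 contains the results and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related Work

The averaging rule is that of DeGroot (1974) [6]. Golub and Jackson (2010) [9] show that unbiased agents in an exogenous network are wise exactly when the largest individual influence vanishes. Tian, Wang, and Bullo (2022) [14] study which allocations of influence improve a finite unbiased group, and Como, Fagnani, and Proskurnikov (2025) [5] let agents adapt their self-confidence. Almaatouq et al. (2020) [1] show by experiment and simulation that performance feedback helps adaptive networks. The closest work remains Eger (2013) [8], to whom the model and the distinction between the two regimes of $T$ are due. We know of no sharp thresholds for this model in the literature.

Mann and Helbing (2017) [13] find, in an evolutionary model of incentives, that it pays to reward those who are right when the majority is wrong. Our results point in a similar direction through a different mechanism. Designed procedures such as that of Littlestone and Warmuth (1994) [12] identify good advisers quickly, whereas our question is what the given naive rule achieves.

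The idea that a system which reorganizes only upon failure settles in durable configurations is the ultrastability of Ashby (1952) [2]. The competition between the rarity of a state and its lifetime is familiar from the trap model of Bouchaud (1992) [4]. In our setting the next state is not drawn independently, because the errors that cause a failure also determine who is trusted next. We use standard changes of measure from large deviation theory (see Dembo and Zeitouni (1998) [7]) and the single-big-jump principle for heavy tails. The condition in Theorem 5.3(c) resembles the moment condition of Kesten (1973) [11] for random recursions.

## 3 Model

Agents $[n]=\{1,\dots,n\}$ discuss topics $k=1,2,\dots$ with truths $\mu_k\in\mathbb R$. Agent $j$ starts from the belief $b_j^k(0)=\mu_k+Z_{jk}$. The errors $Z_{jk}$ are independent, and their laws do not depend on $k$. Within a topic,
$$\mathbf b^k(t+1)=\mathbf W^{(k)}\mathbf b^k(t),$$
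and $\mathbf b^k(\infty)$ denotes the limit. We take $\mathbf W^{(1)}=\mathbf I_n$.

Fix $\eta>0$, $\delta>0$, and a non-increasing function $T:\{0,\dots,n\}\to[0,\infty)$. Let
$$H_k=\{j:|Z_{jk}|<\eta\},\qquad N_k=\#\{i:|b_i^k(\infty)-\mu_k|<\eta\},\qquad d_k=\delta\,T(N_k).$$
Every agent adds $d_k$ to the weight of each member of $H_k$ and renormalizes:
$$\mathbf W^{(k+1)}=\frac{\mathbf W^{(k)}+d_k\,\mathbf 1\mathbf 1_{H_k}^{\top}}{1+d_k|H_k|}.\tag{3.1}$$
This is rule (3.2) of [8] with adjustment based on initial beliefs, called $\tau=0$ there.

## 4 Notation and definitions

Agent $j$ *hits* on topic $k$ if $j\in H_k$, and *misses* otherwise. As in [8], agent $i$ is *$\epsilon$-wise* for topic $k$ if $|b_i^k(\infty)-\mu_k|<\epsilon$. A *failure* is the event $F_k=\{N_k<n\}$ that some agent is not $\eta$-wise. An *adjustment* occurs when $d_k|H_k|>0$.

We let $d>0$ be a lower bound for the positive values of $\delta T$. A quantity is *exponentially small* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Constants $c,C$ may change from line to line.

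**Lemma 4.1.** *Suppose that an adjustment has occurred before topic $k$, and let $H$ be the set of agents rewarded in the latest one. Then $\mathbf W^{(k)}=a\mathbf I_n+(1-a)\mathbf 1v^\top$, where $0<a\le 1/(1+d)$ and*
$$v_j=\frac{\chi_j}{\sum_i\chi_i},\qquad \chi_j=\mathbf 1_H(j)+u_j,\qquad u_j\ge0,\qquad\sum_ju_j\le\frac1d.$$
*All agents reach the consensus $\mu_k+\sum_jv_jZ_{jk}$.*

*Proof.* Start from $a=1$. By (3.1), an adjustment at topic $i$ divides $a$ by $1+d_i|H_i|$ and makes the new $v$ proportional to $\mathbf 1_{H_i}+(1-a)v/d_i$. Since $\mathbf 1v^\top$ is idempotent, $(\mathbf W^{(k)})^t=a^t\mathbf I_n+(1-a^t)\mathbf 1v^\top\to\mathbf 1v^\top$. ∎

## 5 The standard DeGroot model with biased agents

### 5.1 The case $T(\cdot)>0$

Here each agent may have her own error distribution. Let $p_j=\Pr[j\in H_k]$ and $\beta_j=\mathrm E Z_{jk}$. Assume $P=\sum_jp_j>0$, and put $\bar\beta_n=\sum_jp_j\beta_j/P$.

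**Theorem 5.1.** *Let $\delta T(\cdot)\ge d$ and $\mathrm EZ_{jk}^2\le M^2$ for all $j$. For every $k\ge2$ and $\epsilon>0$,*
$$\Pr\Big[\max_i|b_i^k(\infty)-\mu_k-\bar\beta_n|\ge\epsilon\Big]\le e^{-P/8}+\frac{16M^2(\sqrt P+1/d)^2}{\epsilon^2P^2}.$$

*Proof.* By Chernoff's bound, $|H_{k-1}|\ge P/2$ except with probability at most $e^{-P/8}$. On this event, Lemma 4.1 bounds the deviation by $2(|S_1|+|S_2|)/P$, where
$$S_1=\sum_j\mathbf 1_{H_{k-1}}(j)(Z_{jk}-\bar\beta_n),\qquad S_2=\sum_ju_j(Z_{jk}-\bar\beta_n).$$
Set $u=0$ off this event. The terms of $S_1$ are independent and $\mathrm ES_1=0$, so $\|S_1\|_2\le2M\sqrt P$. Conditioning on $u$ and using Minkowski's inequality gives $\|S_2\|_2\le2M/d$. Now apply Markov's inequality to the square. ∎

**Remark 5.1.** Suppose that $P\to\infty$ and $\bar\beta_n\to\bar\beta$, with $M$ and $d$ fixed. With probability tending to one, all agents are $\epsilon$-wise if $\epsilon>|\bar\beta|$, and none is if $\epsilon<|\bar\beta|$.

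The value $\bar\beta_n$ is the one predicted by Proposition 6.7 of [8], whose argument is declared there to be non-rigorous. A large population is needed. If $n\ge2$ is fixed and all $p_j\in(0,1)$, there are arbitrarily long runs of topics on which only agent $j$ hits. Hence $\limsup_kv_j=1$ almost surely for every $j$, and the weights do not converge.

### 5.2 The case $T(n)=0$: large crowds

**Assumption 5.1.** We have $T(n)=0$ and $\delta T(h)\ge d$ for $h<n$, with $d$ independent of $n$. The agents form groups $\mathcal N_1,\dots,\mathcal N_m$ of sizes $n_l$, with $n_l/n\to\alpha_l>0$. Errors in group $l$ are distributed as a fixed variable $Y_l$ with support $\mathbb R$, and $\mathrm Ee^{\theta Y_l}<\infty$ for all real $\theta$.

We now index by groups: $p_l=\Pr[|Y_l|<\eta]\in(0,1)$, $p=(p_1,\dots,p_m)$, and $\beta_l=\mathrm EY_l$.

**Assumption 5.2.** Each group is of one of two kinds. In an *expert* group, $Y_l$ is symmetric about $0$. In a *biased* group, $\beta_l\ge\eta$ and $\mathrm Ee^{-\theta Y_l}\le\mathrm Ee^{\theta Y_l}$ for all $\theta\ge0$.

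The last inequality holds, for example, if $Y_l$ is symmetric about its mean. Define
$$\bar\beta=\frac{\sum_l\alpha_lp_l\beta_l}{\sum_l\alpha_lp_l},\qquad \Delta_k=\max_i|b_i^k(\infty)-\mu_k-\bar\beta|,$$
and, for $\theta\ge0$,
$$g_l(\theta)=-\log\mathrm Ee^{\theta(Y_l-\eta)},\qquad\psi_l(\theta)=\log\big(1-p_l+p_le^{g_l(\theta)}\big),\qquad\Psi=\sum_l\alpha_l\psi_l.$$
For $y\in[0,1]^m$, let
$$I(y)=\sum_l\alpha_l\Big[y_l\log\frac{y_l}{p_l}+(1-y_l)\log\frac{1-y_l}{1-p_l}\Big],\qquad J(y)=\max_{\theta\ge0}\sum_l\alpha_ly_lg_l(\theta).$$

These functions have a simple meaning. The probability that a fraction $y_l$ of each group hits is about $e^{-nI(y)}$. A network that trusts such a set of agents survives for about $e^{nJ(y)}$ topics. An unlikely network therefore matters when $J(y)>I(y)$. With $\inf\emptyset=\infty$, put
$$\kappa^*=\inf\{I(y):I(y)<J(y)\},\qquad\kappa_*=\inf\{I(y):y\ne p,\ I(y)\le J(y)\}.$$

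**Theorem 5.2.** *Let Assumptions 5.1 and 5.2 hold.*

*(a) Suppose that $\Psi(\theta)>0$ for some $\theta>0$. Then $\kappa^*<\infty$, and for every $\kappa>\kappa^*$,*
$$\sup_{k\ge e^{\kappa n}}\Pr[F_k]\quad\text{is exponentially small.}$$

*(b) Suppose that $\Psi(\theta)<0$ for all $\theta>0$. Then $\bar\beta\ge\eta$, and for every $\epsilon>0$,*
$$\sup_{k\ge2}\Pr[\Delta_k>\epsilon]\quad\text{is exponentially small.}$$

*(c) Suppose that $\bar\beta>\eta$. Then $\kappa_*>0$, and for $0<\kappa<\kappa_*$ and $\epsilon>0$,*
$$\sup_{2\le k\le e^{\kappa n}}\Pr[\Delta_k>\epsilon]\quad\text{is exponentially small.}$$
*Moreover, $\kappa_*=\kappa^*$ unless $\Psi$ has a local maximum of height $0$ in $(0,\infty)$.*

The proof is in Appendix A.1. The criterion involves neither $\delta$ nor the positive values of $T$.

We next specialize to the two-group setting on which [8] concentrates. Call the crowd *eventually wise* if $\lim_n\limsup_k\Pr[F_k]=0$, and *unwise* if $\lim_n\inf_{k\ge2}\Pr[F_k]=1$.

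**Corollary 5.1.** *Let there be one expert group and one biased group with $\beta_2>\eta$, distributed as in Assumptions 5.1 and 5.2. Put $R=\alpha_2/\alpha_1$ and*
$$R_0=\frac{p_1\eta}{p_2(\beta_2-\eta)},\qquad R_c=\sup_{\theta>0}\frac{\psi_1(\theta)}{-\psi_2(\theta)}.$$
*Then $R_0\le R_c<\infty$, and the following hold.*

*(a) If $\delta T(\cdot)\ge d$, the crowd is eventually wise for $R<R_0$ and unwise for $R>R_0$.*

*(b) If $T$ is as in Assumption 5.1, the crowd is eventually wise for $R<R_c$ and unwise for $R>R_c$.*

*(c) In case (b), $0<\kappa_*=\kappa^*<\infty$ for all but finitely many $R\in(R_0,R_c)$. For these $R$, the probability of failure at topic $\lceil e^{\kappa n}\rceil$ tends to $1$ if $0<\kappa<\kappa^*$, and to $0$ if $\kappa>\kappa^*$.*

*Proof.* The sign of $\bar\beta-\eta$ is that of $R-R_0$, so (a) follows from Theorem 5.1.

By Jensen's inequality, $\psi_2<0$ on $(0,\infty)$. The ratio $\varphi=\psi_1/(-\psi_2)$ extends analytically to $0$, with $\varphi(0)=R_0$, and it is negative for large $\theta$. Thus $R_0\le R_c<\infty$. Since $\Psi=\alpha_1(-\psi_2)(\varphi-R)$, Theorem 5.2 gives (b).

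At a local maximum of $\Psi$ of height $0$, we have $\varphi=R$ and $\varphi'=0$. The non-constant analytic function $\varphi$ has finitely many critical points on any bounded interval, hence finitely many positive critical values. Theorem 5.2 now gives (c). ∎

**Example 5.1.** Let $Y_1\sim\mathrm N(0,\sigma^2)$, so that $g_1(\theta)=\theta\eta-\sigma^2\theta^2/2$, and fix $Y_2$. As $\sigma\to0$, the threshold $R_0$ stays bounded, whereas
$$R_c\sim\frac{\eta^2}{2\sigma^2\log(1/(1-p_2))}.$$
Indeed, $-\psi_2(\theta)\to\log(1/(1-p_2))$ as $\theta\to\infty$. The lower bound follows by taking $\theta=\eta/\sigma^2$, and the upper bound follows from $\psi_1(\theta)\le\min\{\theta\eta,\eta^2/(2\sigma^2)\}$.

For $\eta=1$, $\sigma=0.1$, and $Y_2\sim\mathrm N(2,1)$, we have $p_2\approx0.157$ and $R_0\approx6.4$, while $\theta=10$ gives $R_c>290$. By Theorem 5.2(c), this advantage appears only after exponentially many topics.

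### 5.3 The case $T(n)=0$: crowds of fixed size

Now fix $n=n_1+n_2$ with $n_1,n_2\ge1$. The $n_1$ experts satisfy $|Z_{jk}|\le\epsilon$ for some $\epsilon<\eta$. The errors of the $n_2$ non-experts are distributed as a variable $Z$ with $p=\Pr[|Z|<\eta]\in(0,1)$. Write $G(x)=\Pr[|Z|\ge x]$.

**Theorem 5.3.** *In this setting, let $T(n)=0<T(h)$ for $h<n$.*

*(a) If $Z$ is bounded, then for every $\delta>0$ there are almost surely only finitely many failures.*

*(b) If $Z$ has finite moments of all orders, then for every $\delta>0$ the failures almost surely have density zero among the topics.*

*(c) Let $G$ be regularly varying with index $-\gamma<0$, and put*
$$\delta_c=\frac{(1-p)^{-(n_2-1)/\gamma}-1}{n_1T(0)}.$$
*If $\delta>\delta_c$, the failures almost surely have density zero. If $\delta<\delta_c$, they have positive upper density almost surely on the event $\mathcal E$ that a non-expert hits at the first failure, and*
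$$\Pr[\mathcal E]=1-\frac{(1-p)^{n_2}}{1-p^{n_2}}>0.$$

The proof is in Appendix A.2.

**Remark 5.2.** For bounded errors, $\epsilon<\eta$, and wisdom at level $\eta$, part (a) removes the hypothesis of large $\delta$ from Proposition 6.6 of [8]. Boundedness is needed both here and there. If $Z$ is unbounded and $n_2\ge2$, then on $\mathcal E$ a non-expert keeps positive weight forever. By Lemma A.5(i), failures then recur for every $\delta$.

## 6 Conclusion

Under continual adjustment, a large crowd inherits the average bias of those who were recently right. Under adjustment after failures only, rare selections of good advisers persist, and they can come to govern almost all topics. Theorem 5.2 identifies when this happens and how long it takes.

We have not settled the boundary cases, such as $R=R_c$ and $\delta=\delta_c$. Theorem 5.2 also leaves open crowds with skewed experts, with biases smaller than $\eta$, or with biases in both directions. There, an unusually good set of hits may itself prevent the failure that is needed to reward it.

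## Appendix A: Proofs

### A.1 Large crowds

Each $g_l$ is smooth and concave, with $g_l(0)=0$ and $g_l(\theta)\to-\infty$. So there is a $\Theta$ beyond which all $g_l$ are negative. Maxima over $\theta$ may be taken in $[0,\Theta]$, and $J$ is continuous. Maximizing coordinate by coordinate gives
$$\max_y\Big[\sum_l\alpha_ly_lg_l(\theta)-I(y)\Big]=\Psi(\theta),\tag{A.1}$$
with the unique maximizer $y_l(\theta)=p_le^{g_l(\theta)-\psi_l(\theta)}$.

The *profile* of a set $H$ is $y(H)=(|H\cap\mathcal N_l|/n_l)_l$. There are at most $(n+1)^m=e^{o(n)}$ profiles. Let $y^k$ be the profile of the set rewarded in the latest adjustment before topic $k$, with $y^k=0$ if there was none.

Let $q_k$ and $r_k$ be the probabilities, given the past, of a failure and of an adjustment at topic $k$. All error terms below are uniform in $k$, in the history, and in the profiles. For $j\in\mathcal N_l$ we write $g_j=g_l$, and we write $Z_j$ for the error on the current topic.

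Let $Q_y$ be the law under which the members of group $l$ hit independently with probability $y_l$, with unchanged conditional laws given a hit or a miss. Its density is $\prod_jf_j$, where $f_j=y_l/p_l$ on a hit and $f_j=(1-y_l)/(1-p_l)$ on a miss. On $\{y(H_k)=y\}$ this density equals $e^{nI(y)+o(n)}$. Hence
$$\Pr[y(H_k)=y]\le e^{-nI(y)+o(n)}.\tag{A.2}$$
In particular, $y(H_k)$ falls outside a given neighborhood of $p$ with exponentially small probability. Also, for $k\ge2$, the probability $\Pr[y^k=0]\le\Pr[H_1\in\{\emptyset,[n]\}]$ is exponentially small.

If $y^k$ is close to $p$, Lemma 4.1 shows that $\max_jv_j=O(1/n)$ and that $\sum_jv_j\mathrm EZ_j$ is close to $\bar\beta$. By Chernoff's bound, for each $\epsilon>0$ there is thus a neighborhood $U$ of $p$ such that, for large $n$,
$$\Pr[\Delta_k>\epsilon\mid\text{past}]\le e^{-cn}\quad\text{on }\{y^k\in U\}.\tag{A.3}$$

**Lemma A.1.** *We have $e^{-nJ(y^k)-o(n)}\le r_k\le q_k\le e^{-nJ(y^k)+o(n)}$.*

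*Proof.* If $y^k=0$, then $J(y^k)=0$ and $r_k\to1$. Otherwise take $H,u,\chi$ from Lemma 4.1. Then $F_k=F^+\cup F^-$, where
$$F^\pm=\Big\{\sum_j\chi_j(\pm Z_j-\eta)\ge0\Big\}.$$
By Markov's inequality and Assumption 5.2, both events have probability at most $\exp(-\sum_jg_j(\theta\chi_j))$. The $g_l$ are Lipschitz on bounded intervals and $\sum_ju_j\le1/d$. So, uniformly for $\theta\in[0,\Theta]$,
$$\sum_jg_j(\theta\chi_j)=\sum_{j\in H}g_j(\theta)+O(1)=n\sum_l\alpha_ly^k_lg_l(\theta)+o(n).\tag{A.4}$$
This proves the upper bound.

For the lower bound, fix $i\in H$ and $i'\ne i$. Put $A=H\setminus\{i,i'\}$ and $S=\sum_{j\in A}(Z_j-\eta)$. We claim that
$$\Pr[S\ge0]\ge e^{-nJ(y^k)-o(n)}.$$
This is trivial if $A$ is empty. Otherwise, let $\theta$ maximize $\phi=\sum_{j\in A}g_j$ on $[0,\infty)$, so that $\phi(\theta)=nJ(y^k)+o(n)$. Tilt the law by the density $e^{\theta S+\phi(\theta)}$. The tilted mean of $S$ is $-\phi'(\theta)$, which is zero if $\theta>0$ and non-negative if $\theta=0$.

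Let $X$ be $S$ minus its tilted mean. Under the tilt, the summands have variances bounded away from zero and bounded fourth moments, so $\mathrm EX^4\le C(\mathrm EX^2)^2$. For a centered variable,
$$(\mathrm EX^2)^3\le(\mathrm E|X|)^2\,\mathrm EX^4\le4\,\mathrm EX^2\,\Pr[X\ge0]\,\mathrm EX^4.$$
Together with Chebyshev's inequality, this shows that $0\le X\le C\sqrt n$ has tilted probability at least $c$. Undoing the tilt gives $\Pr[S\ge0]\ge ce^{-\phi(\theta)-C\Theta\sqrt n}$, as claimed.

By Markov's inequality, there is a constant $C_1$ such that $\sum_{j\ne i,i'}u_j(Z_j-\eta)\ge-C_1$ with probability at least $1/2$. Increasing events of independent variables are positively correlated (Harris (1960) [10]). So this event and $\{S\ge0\}$ occur together with probability at least $\Pr[S\ge0]/2$.

Independently, and with probability bounded away from zero, agent $i'$ hits and $Z_i-\eta\ge C_1+2\eta(1+1/d)$. Together, these events imply $F^+$ and $H_k\neq\emptyset$, hence an adjustment. ∎

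Decomposing according to the time of the latest adjustment, we obtain for every profile $y\ne0$
$$\Pr[y^k=y]\le\sum_{i<k}\Pr[F_i,\ y(H_i)=y]\,\big(1-e^{-nJ(y)-o(n)}\big)^{k-1-i}.\tag{A.5}$$

**Proof of Theorem 5.2(b) and (c).** By (A.2) and (A.5), for $y\neq0$ and $k\le e^{\kappa n}$,
$$\Pr[y^k=y]\le\exp\big(-n[I(y)-\min\{\kappa,J(y)\}]+o(n)\big).$$
Here $\kappa=\infty$ is allowed, and we use this value in (b).

The expression in square brackets is positive for all $y\ne p$. In (c) this holds because $\kappa<\kappa_*$. In (b), let $\theta$ attain $J(y)$. If $\theta=0$, then $J(y)=0<I(y)$. If $\theta>0$, then $J(y)-I(y)\le\Psi(\theta)<0$ by (A.1).

By compactness, the expression is bounded away from zero outside any open neighborhood $U$ of $p$. Hence $\Pr[y^k\notin U]$ is exponentially small, uniformly over the stated range of $k$. Now (A.3) gives both probability bounds.

In (b), the inequality $\bar\beta\ge\eta$ follows from $\Psi(0)=0$ and $\Psi'(0)=(\eta-\bar\beta)\sum_l\alpha_lp_l$.

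In (c), we have $\sum_l\alpha_ly_lg_l'(0)<0$ for $y$ near $p$. By concavity, $J$ vanishes near $p$, so $0<\kappa_*\le\kappa^*$. For equality, it suffices to show that each $y\ne p$ with $I(y)=J(y)$ is a limit of points with $I<J$. Let $\theta>0$ attain $J(y)$, so that $\Psi(\theta)\ge0$ by (A.1).

- If $\Psi(\theta)>0$, move $y$ toward $y(\theta)$ and use the concavity of the function maximized in (A.1).
- If $\Psi(\theta)=0$, then $y=y(\theta)$. Unless $\theta$ is a local maximum, there are $\theta'\to\theta$ with $\Psi(\theta')>0$, and the points $y(\theta')$ serve. ∎

For part (a), we first show that failures are rare in every long window of topics. We then show that the crowd mostly uses long-lived networks, which allows us to pass from windows to single topics.

**Lemma A.2.** *Let $\kappa>\kappa^*$. There is a $c>0$ such that, for large $n$ and all $k,L\ge1$,*
$$\sum_{i=k}^{k+L-1}\Pr[F_i]\le e^{\kappa n}+Le^{-cn}.$$

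*Proof.* Let $U\not\ni0$ be a small neighborhood of $p$, and put $A_i=\{y^i\in U\}$. A failure at topic $i$ with $y(H_i)\in U$ implies $A_{i+1}$. So does $A_i\setminus F_i$. Therefore
$$\Pr[A_{i+1}]\ge\Pr[A_i\setminus F_i]+\Pr[F_i]-e^{-cn}.\tag{A.6}$$
Note that $\bar\beta\ge0$. If $\bar\beta<\eta$, then $\Pr[A_i\cap F_i]$ is exponentially small by (A.3), and summing (A.6) proves the lemma.

Now let $\bar\beta\ge\eta$, so that some group is biased. Choose $y$ with $I(y)<\min\{\kappa,J(y)\}$. For a biased group, $g_l\le0$ by Jensen's inequality. Replacing $y_l$ by $\min\{y_l,p_l\}$ for such a group therefore neither raises $I$ nor lowers $J$. By continuity, we may assume that $y\in(0,1)^m$ and that $y_l<p_l$ for every biased group.

Under $Q_y$, expert errors still have mean zero, by symmetry. In a biased group, the mean given a hit is below $\eta\le\beta_l$, so the mean given a miss exceeds $\beta_l$. Since $Q_y$ makes misses more likely, it strictly raises the mean of that group.

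Thus, if $U$ is small and $n$ is large, then on $A_i$ the consensus error has $Q_y$-mean at least $\eta+c$ and variance $O(1/n)$. By Chebyshev's inequality, the event
$$F_i\cap\{\|y(H_i)-y\|_\infty\le n^{-1/4}\}$$
has $Q_y$-probability tending to one. The density of $Q_y$ on this event is $e^{nI(y)+o(n)}$. So on $A_i$ its true conditional probability is at least a number $\pi=e^{-nI(y)-o(n)}$.

Shrinking $U$ if necessary, choose a neighborhood $V\not\ni0$ of $y$ that is disjoint from $U$ and satisfies $\inf_VJ>I(y)$. By Lemma A.1, $q_i\le\pi e^{-cn}$ on $\{y^i\in V\}$. Hence
$$\Pr[y^{i+1}\in V]\ge\Pr[y^i\in V]-\pi e^{-cn}+\pi\Pr[A_i].$$
Summing over any $L$ consecutive topics gives $\sum_i\Pr[A_i]\le1/\pi+Le^{-cn}$. Finally, $1/\pi\le e^{\kappa n}$ for large $n$, and $\Pr[F_i]\le\Pr[A_{i+1}]+e^{-cn}$ by (A.6). ∎

**Lemma A.3.** *For each $s>0$ there is an $\omega>0$ such that, on $\{J(y^k)\ge s\}$ and for every profile $y$,*
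$$\Pr[F_k,\ y(H_k)=y\mid\text{past}]\le\exp\Big(-\frac n2\big[J(y^k)+I(y)\big]-n\omega+o(n)\Big).$$

*Proof.* Let $\theta$ attain $J(y^k)$, and let $f_j$ be the factors of the density of $Q_y$. Conditionally on the past,
$$\Pr[F^\pm,\ y(H_k)=y]\le e^{-nI(y)/2+o(n)}\prod_j\mathrm E\Big[\big(e^{\theta\chi_j(\pm Z_j-\eta)}f_j\big)^{1/2}\Big].$$
Since $\mathrm Ef_j=1$, the Cauchy–Schwarz inequality and Assumption 5.2 bound the $j$-th factor by $e^{-g_j(\theta\chi_j)/2}$. By (A.4), this gives the claim with $\omega=0$. We improve a positive fraction of the factors.

Some group $l$ has $\alpha_ly^k_lg_l(\theta)\ge s/m$. Consequently $\theta\ge\theta_0$ and $y^k_l\ge c_0$, for positive constants depending on $s$. For the at least $c_0n_l$ agents in $H\cap\mathcal N_l$, the number $\theta\chi_j$ lies in $[\theta_0,\Theta(1+1/d)]$.

For these agents the Cauchy–Schwarz inequality is strict, because $f_j$ takes at most two values while $Z_j$ has full support. The ratio of its two sides is continuous in $(\theta\chi_j,y_l)$, which ranges over a compact set. So each of these factors improves by a fixed factor smaller than one. ∎

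**Lemma A.4.** *Let $\kappa>\kappa^*$ and $K=\lceil e^{\kappa n}\rceil$, and put*
$$\nu(s)=\frac1K\sum_{k\le K}\Pr[J(y^k)\le s].$$
*Then $\nu(s)$ is exponentially small for some $s>\kappa^*$.*

*Proof.* Apply Lemma A.2 with an exponent in $(\kappa^*,\kappa)$. It gives $K^{-1}\sum_{k\le K}\Pr[F_k]\le e^{-2s_0n}$ for some $s_0>0$. By Lemma A.1, $\nu(s_0)\le e^{-s_0n+o(n)}$. If $s_0>\kappa^*$, we are done. Otherwise, take $\omega$ from Lemma A.3 for $s_0$.

Let $s_0\le s<s'$ and $\zeta=\max\{s'-\kappa^*,0\}$. If $J(y)\le s'$, then $J(y)-I(y)\le\zeta$, because $I(y)<J(y)$ implies $I(y)\ge\kappa^*$. Summing (A.5) over $k$ gives, for $y\ne0$,
$$\sum_{k\le K}\Pr[y^k=y]\le e^{nJ(y)+o(n)}\sum_{i\le K}\Pr[F_i,\ y(H_i)=y].$$
Split each term on the right according to whether $J(y^i)\le s$. If so, use (A.2) and the independence of $H_i$ from the past. If not, use Lemma A.3. Summing over all profiles with $J(y)\le s'$, we get
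$$\nu(s')\le e^{-cn}+e^{o(n)}\Big[e^{n\zeta}\nu(s)+e^{n(s'-s+\zeta)/2-n\omega}\Big],$$
where the first term accounts for $y=0$.

As long as $s<\kappa^*$, take $s'=\min\{s+\omega,\kappa^*\}$. Then $\zeta=0$, and exponential smallness passes from $\nu(s)$ to $\nu(s')$. After finitely many steps, $\nu(\kappa^*)$ is exponentially small. One more step, with $s=\kappa^*$ and $s'=\kappa^*+\zeta$ for a sufficiently small $\zeta>0$, finishes the proof. ∎

**Proof of Theorem 5.2(a).** By (A.1), some $y$ has $I(y)<J(y)$, so $\kappa^*<\infty$. Take $K$ and $s$ from Lemma A.4. There is a deterministic topic $i=i(n)\le K$ for which $\Pr[J(y^i)\le s]$ is exponentially small. Fix $\kappa^*<\kappa_1<\kappa_2<s$, and put $L=\lceil e^{\kappa_2n}\rceil$.

Let $k\ge K$ and $0\le h<L$. If there is no failure on topics $i,\dots,i+h-1$, then $\mathbf W^{(i+h)}=\mathbf W^{(i)}$. The networks form a time-homogeneous Markov chain, so
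$$\Pr[F_{k+h}]\ge\mathrm E\big[(1-q_i)^h\,\mathbf 1_{F_k}\big]\ge\tfrac12\Pr[F_k,\ J(y^i)>s]$$
for large $n$. The second inequality uses Lemma A.1. Averaging over $h$ and applying Lemma A.2 with $\kappa_1$, we obtain
$$\Pr[F_k]\le\Pr[J(y^i)\le s]+2e^{-(\kappa_2-\kappa_1)n}+2e^{-cn}.$$
This is exponentially small, uniformly in $k\ge K$. ∎

### A.2 Crowds of fixed size

Experts always hit, so every failure is an adjustment. The first failure is the first topic on which some non-expert misses. It occurs almost surely, and this description gives the formula for $\Pr[\mathcal E]$. If $\delta<\delta_c$, then $n_2\ge2$, so $\Pr[\mathcal E]>0$.

Call a failure *clean* if no non-expert hits on that topic. After the first failure, let $w$ be the sum of $v_j$ over the non-experts, and put $z=(1-a)w$. By Lemma 4.1, $z\le w\le(1+1/d)z$. At each later failure $N_k=0$. If $B$ non-experts hit, then $z$ is replaced by
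$$\frac{z+\delta T(0)B}{1+\delta T(0)(n_1+B)}.\tag{A.7}$$
So a clean failure divides $z$ by $\lambda=1+\delta T(0)n_1$, and any other failure leaves $z$ above a fixed positive constant.

We use two standard facts on regular variation (Bingham, Goldie, and Teugels (1987) [3]). As $x\to\infty$, we have $G(tx)/G(x)\to t^{-\gamma}$ locally uniformly in $t>0$, and $G(x)=x^{-\gamma+o(1)}$.

**Lemma A.5.** *Let $F$ be the failure event for a network with $w>0$, and let $q=\Pr[F]$.*

*(i) We have $p^{n_2-1}G(2\eta n_2/w)\le q\le n_2G((\eta-\epsilon)/w)$.*

*(ii) If $q>0$, then $\Pr[\text{clean}\mid F]\ge\rho_0$, where $\rho_0>0$ does not depend on the network.*

*(iii) If $G$ is regularly varying with index $-\gamma<0$, then $\Pr[\text{clean}\mid F]\to(1-p)^{n_2-1}$ as $w\to0$, uniformly over networks.*

*Proof.* (i) A failure requires $w|Z_j|\ge\eta-\epsilon$ for some non-expert $j$. Conversely, some non-expert has $v_j\ge w/n_2$. A failure occurs if this agent has $v_j|Z_j|\ge2\eta$ and all others hit.

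(ii) Let $F^+$ be the event that the consensus error is at least $\eta$, and let $p_+=\Pr[Z\ge\eta]$. If $p_+=0$, then $F^+$ has probability zero. Otherwise, fix all errors except that of one non-expert $j$. If $F^+$ holds for some hitting value of $Z_j$, it holds for all $Z_j\ge\eta$. So requiring $j$ to miss retains at least a fraction $p_+$ of the conditional probability of $F^+$.

Doing this for each non-expert in turn gives $\Pr[F^+,\text{clean}]\ge p_+^{n_2}\Pr[F^+]$. Downward failures are treated in the same way.

(iii) Let $X$ be the experts' contribution to the consensus error, so that $|X|\le(1-w)\epsilon$. For each non-expert $j$, put $A_j=\{|X+v_jZ_j|\ge\eta\}$. We claim that
$$\mathrm E\Big|\mathbf 1_F-\sum_j\mathbf 1_{A_j}\Big|=o(G(1/w)).\tag{A.8}$$
Fix $0<\xi<(\eta-\epsilon)/2$, and call a non-expert $j$ *large* if $v_j|Z_j|\ge\xi/n_2$.

- Two or more agents are large with probability $O(G(1/w)^2)$.
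- If no agent is large, then neither $F$ nor any $A_j$ occurs.
- If only $j$ is large, then no other $A_i$ occurs. Moreover, $\mathbf 1_F\ne\mathbf 1_{A_j}$ forces $v_j|Z_j|$ to lie within $\xi$ of $\eta-X$ or of $\eta+X$. By local uniformity, given $X$ this has probability at most $(C\xi+o(1))G(1/v_j)\le(C\xi+o(1))G(1/w)$, with $C$ independent of $\xi$.

Letting $w\to0$ and then $\xi\to0$ proves (A.8).

On $A_j$ agent $j$ misses, and $A_j$ is independent of the other non-experts. Therefore
$$q=\sum_j\Pr[A_j]+o(G(1/w)),\qquad\Pr[F,\text{clean}]=(1-p)^{n_2-1}\sum_j\Pr[A_j]+o(G(1/w)).$$
By (i), $q\ge cG(1/w)$, and the assertion follows. ∎

**Proof of Theorem 5.3.** Let $z_i$ and $q_i$ now denote the values after the $i$-th failure. Let $L_i$ be the number of topics until the next failure, with $L_i=\infty$ once failures have ceased. This happens, in particular, if $w=0$. Given the past, $L_i$ is geometric with parameter $q_i$, and the errors at the next failure have the law conditioned on $F$. Failures have density zero exactly when $N^{-1}\sum_{i\le N}L_i\to\infty$.

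*Density zero.* Let $\pi_h>0$ be a lower bound, valid for all networks, for the probability that the next $h$ failures are clean or that failures cease earlier. By Lemma A.5(ii), we may take $\pi_h=\rho_0^h$. After $h$ clean failures, $z\le\lambda^{-h}$. Lemma A.5(i) then gives
$$q\le\bar q_h:=n_2G(c\lambda^h),\qquad c=\frac{\eta-\epsilon}{1+1/d}.$$
In (a), $\bar q_h=0$ for large $h$. Each block of $h$ failures then ends all failures with conditional probability at least $\pi_h$. This proves (a).

For unbounded $Z$, divide the gaps $L_i$ into blocks of length $h+1$. Given the earlier blocks, the last gap of a block exceeds $1/(2\bar q_h)$ with probability at least $\pi_h/2$. The strong law for bounded martingale differences gives, almost surely,
$$\liminf_{N\to\infty}\frac1N\sum_{i\le N}L_i\ge\frac{\pi_h}{4(h+1)\bar q_h}\quad\text{for every }h.\tag{A.9}$$
In (b), $\bar q_h$ decays faster than every exponential in $h$, so the right side is unbounded.

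In (c), $\bar q_h=\lambda^{-\gamma h+o(h)}$. A bounded number of clean failures makes $w$ as small as we wish. So, by Lemma A.5(ii) and (iii), we may take $\pi_h=c_\rho\rho^h$ for any $\rho<(1-p)^{n_2-1}$. The condition $\delta>\delta_c$ says that $\lambda^\gamma(1-p)^{n_2-1}>1$. For a suitable $\rho$, the right side of (A.9) is again unbounded.

*Positive upper density.* Let $\delta<\delta_c$. Choose $\gamma'>\gamma$ and $\rho'>(1-p)^{n_2-1}$ with $\rho'\lambda^{\gamma'}<1$. Condition on $\mathcal E$. Then $z_1$ is bounded away from zero, and all $z_i$ and $q_i$ are positive.

Put $V_i=z_i^{-\gamma'}$. If $z_i$ is below a small fixed level, then (A.7) and Lemma A.5(iii) give
$$\mathrm E[V_{i+1}\mid\text{past}]\le\rho'\lambda^{\gamma'}V_i+C.$$
Above that level $V_{i+1}$ is bounded, so the same inequality holds with a larger $C$. Hence $\sup_i\mathrm E[V_i\mid\mathcal E]<\infty$.

By Lemma A.5(i), $1/q_i\le CV_i$, so $\sup_i\mathrm E[L_i\mid\mathcal E]<\infty$. Fatou's lemma now gives $\liminf_NN^{-1}\sum_{i\le N}L_i<\infty$ almost surely on $\mathcal E$. Thus the failures have positive upper density. ∎
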